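# The exact trade-off between moments and dependence in the complete consistency of weighted regression estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the fixed design regression model $Y_{ni}=f(x_{ni})+\varepsilon_{ni}$. The errors are centered, widely orthant dependent (WOD) with dominating coefficients at most $g(n)$, and stochastically dominated by a random variable $X\ge 0$ with $0<EX<\infty$. The weights satisfy the usual regularity conditions and are $O(1/k_n)$, where $g(n)$ and $k_n\le n$ are nondecreasing and $k_{2n}=O(k_n)$. We prove that the weighted estimator is completely consistent for all such errors and weights if and only if

$$\log(ng(n))=o(k_n)\quad\text{and}\quad E\Big[X\sup_{n\ge1}\min\big\{n,(ng(n))^{KX/k_n}\big\}\Big]<\infty\ \text{ for all }K>0 .$$

We also characterize the nonincreasing rates at which the centered estimator converges completely over this class. For $k_n=\lfloor n^{1/p}\rfloor$, $p\ge1$, and $g(n)=n^{n^a}$, $0\le a<1/p$, the exact condition for consistency is $EX^{1+p/(1-ap)}<\infty$. This improves the theorem of Zhang, Wu, Xu and Wang (2019), which requires $EX^{2p}<\infty$ and polynomial $g$. The conditions are already necessary for the nearest neighbor estimator on an equispaced design with identically distributed symmetric errors.

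**Keywords** Widely orthant dependent random variables · Dominating coefficients · Weighted estimator · Complete consistency · Necessary and sufficient conditions

**Mathematics Subject Classification** 62G05 · 62G20 · 60F15

## 1 Introduction

Limit theorems for dependent observations usually make two assumptions, one on the tails and one on the strength of the dependence. This paper determines how one can be exchanged for the other in nonparametric regression with widely orthant dependent errors.

We begin with the basic notions. Following Hsu and Robbins [9], we say that $Z_n\to z$ *completely* if $\sum_nP(|Z_n-z|>\delta)<\infty$ for every $\delta>0$. A sequence $\{\varepsilon_i\}$ is *stochastically dominated* by $X\ge0$ if there is a constant $C_0$ such that $P(|\varepsilon_i|>t)\le C_0P(X>t)$ for all $i\ge1$ and $t\ge0$. The next definition is due to Wang, Wang and Gao [16].

**Definition 1.1** A sequence $\{\varepsilon_i,i\ge1\}$ is *widely orthant dependent* (WOD) with dominating coefficients at most $g(n)$ if, for all $n\ge1$ and all real $t_1,\dots,t_n$,

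$$P\Big(\bigcap_{i=1}^n\{\varepsilon_i>t_i\}\Big)\le g(n)\prod_{i=1}^nP(\varepsilon_i>t_i),\qquad P\Big(\bigcap_{i=1}^n\{\varepsilon_i\le t_i\}\Big)\le g(n)\prod_{i=1}^nP(\varepsilon_i\le t_i).$$

The smallest admissible coefficients are nondecreasing in $n$, so we always take $g\ge1$ nondecreasing. Independent, negatively associated and negatively orthant dependent sequences have $g\equiv1$, and extended negatively dependent sequences have bounded $g$. We write $\mathcal E(g,X)$ for the class of mean zero sequences that satisfy Definition 1.1 and are stochastically dominated by $X$.

There is a large literature on WOD variables. Shen [14] proved a Bernstein-type inequality, and Chen, Wang and Cheng [3] proved a tail inequality with applications to strong limit theorems. Lita da Silva [10] obtained complete convergence for arrays with polynomially growing coefficients, and Chen and Sung [2] studied complete convergence of weighted sums.

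The model considered here is

$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n. \tag{1.1}$$

The design points $x_{ni}$ are fixed in a compact set $A\subset\mathbb R^d$, the function $f$ is unknown, and $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ has the law of $(\varepsilon_1,\dots,\varepsilon_n)$. The weighted estimator, which goes back to Stone [15] and, for fixed designs, to Georgiev (see [7]), is

$$f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}$$

with nonrandom weights. Let $c(f)$ be the set of continuity points of $f$. The standard assumptions at a point $x$ are:

- $(H_1)$ $\sum_{i=1}^nW_{ni}(x)\to1$;
- $(H_2)$ $\sup_n\sum_{i=1}^n|W_{ni}(x)|<\infty$;
- $(H_3)$ $\sum_{i=1}^n|W_{ni}(x)|\,|f(x_{ni})-f(x)|\,I(\|x_{ni}-x\|>\eta)\to0$ for every $\eta>0$.

Wang et al. [17] established complete consistency of $f_n(x)$ under WOD errors. Zhang, Wu, Xu and Wang [18] improved their result as follows.

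**Theorem A** *Assume $(H_1)$–$(H_3)$ and $\max_i|W_{ni}(x)|=O(n^{-1/p})$ for some $p\ge1$. Let $\{\varepsilon_i\}\in\mathcal E(g,X)$, where $g(n)=O(n^\lambda)$ for some $\lambda\ge0$ and $EX^{2p}<\infty$. Then $f_n(x)\to f(x)$ completely for $x\in c(f)$.*

Further sufficient conditions for complete or strong consistency under WOD errors were given by Chen, Tao and Wang [4] and by Zhu, Wang and Chen [19]. He [8] obtained rates for the Priestley–Chao estimator. For independent errors, the theorems of Pruitt [12] and Rohatgi [13] on weighted sums need only $EX^{p+1}<\infty$.

It is therefore natural to ask how fast $g$ may grow, and exactly which moment is needed at each growth rate. We know of no earlier necessary condition that involves $g$. We answer both questions for every nondecreasing $g$.

Throughout, $0<EX<\infty$, and $\{k_n\}$ is a nondecreasing sequence of positive integers such that, for some $D\ge1$,

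$$k_n\le n,\qquad k_{2n}\le Dk_n\qquad(n\ge1). \tag{1.2}$$

The size of the weights is controlled by

$$\max_{1\le i\le n}|W_{ni}(x)|=O(1/k_n). \tag{1.3}$$

The main example is the *nearest neighbor estimator* on $A=[0,1]$ with $x_{ni}=i/n$. It gives weight $1/k_n$ to each of the $k_n$ design points closest to $x$, with ties resolved in favor of the smaller index. Put

$$b_n=\log(ng(n)),\qquad\theta_n=\frac{b_n}{k_n},\qquad M(t)=\sup_{n\ge1}\min\{n,e^{t\theta_n}\}\quad(t\ge0).$$

**Theorem 1.1** *Assume (1.2) and fix $x_0\in(0,1]$. The following statements are equivalent.*

(i) *$\theta_n\to0$, and $E[XM(KX)]<\infty$ for every $K>0$.*

(ii) *In every model (1.1) with $\{\varepsilon_i\}\in\mathcal E(g,X)$, for every $x\in c(f)$ and all weights satisfying $(H_1)$–$(H_3)$ and (1.3), $f_n(x)\to f(x)$ completely.*

(iii) *For $f\equiv0$, the nearest neighbor estimator satisfies $f_n(x_0)\to0$ completely whenever $\{\varepsilon_i\}\in\mathcal E(g,X)$ is a sequence of identically distributed symmetric variables with $|\varepsilon_1|\overset d=X$.*

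Theorem 1.1 will be deduced from a characterization of the rates of convergence.

**Theorem 1.2** *Assume (1.2) and fix $x_0\in(0,1]$. Let $\{r_n\}$ be a nonincreasing sequence in $(0,1]$, and put $v_n=r_n(\log n)/\theta_n$ for $n\ge2$. The following statements are equivalent.*

(i) *For every $\delta>0$,*

$$\theta_n=o(r_n^2), \tag{1.4}$$

$$\sum_{n=2}^\infty r_n^{-1}E(X-\delta v_n)^+<\infty, \tag{1.5}$$

$$\sup_{1\le y\le\log n}ye^yP(X>\delta yr_n/\theta_n)=O(\theta_n). \tag{1.6}$$

(ii) *In every model (1.1) with $\{\varepsilon_i\}\in\mathcal E(g,X)$, and for all weights satisfying $(H_2)$ and (1.3), $(f_n(x)-Ef_n(x))/r_n\to0$ completely.*

(iii) *For $f\equiv0$, the nearest neighbor estimator satisfies $f_n(x_0)/r_n\to0$ completely for all errors as in Theorem 1.1(iii).*

For the weights of Theorem A the criteria become explicit. The notation $u_n\asymp u_n'$ means that $u_n/u_n'$ is bounded away from $0$ and $\infty$ for large $n$.

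**Corollary 1.1** *Let $k_n=\lfloor n^{1/p}\rfloor$ with $p\ge1$.*

(a) *Suppose $\log(ng(n))\asymp n^a(\log n)^\beta$ with $0\le a<1/p$, and put $\kappa=1/p-a$. The statements of Theorem 1.1 hold if and only if*

$$E\big[X^{1+1/\kappa}(\log(e+X))^{(\beta-1)/\kappa}\big]<\infty .$$

(b) *Suppose $\log g(n)\asymp n^{1/p}(\log n)^{-\beta}$ with $\beta>0$. They hold if and only if $E\exp\{KX^{1/(1+\beta)}\}<\infty$ for all $K>0$.*

(c) *If $\log g(n)$ is not $o(n^{1/p})$, they fail for every $X$, including bounded $X$.*

**Corollary 1.2** *Let $k_n=\lfloor n^{1/p}\rfloor$ with $p\ge1$, and suppose $\log(ng(n))\asymp n^a\log n$ with $0\le a<1/p$. Put $\kappa=1/p-a$ and $r_n=n^{-\gamma}$, $\gamma\ge0$. The statements of Theorem 1.2 hold if and only if*

$$2\gamma<\kappa\quad\text{and}\quad EX^{(1+\kappa)/(\kappa-\gamma)}<\infty .$$

Since $\mathcal E(g,X)$ increases with $g$, each sufficient condition remains sufficient for smaller $g$.

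**Remark 1.1** Corollary 1.1(a) with $\beta=1$ contains Theorem A and improves it in two ways when $p>1$. For polynomial $g$, the exponent $2p$ is replaced by $p+1$. If instead $EX^{2p}<\infty$ is kept, one may take

$$\log g(n)=O(n^{a}\log n),\qquad a=\frac{p-1}{p(2p-1)},$$

and this value of $a$ is the largest possible. The exponent $p+1$ is the classical one of [12, 13], and we claim no priority for its sufficiency when $g$ is polynomial. The new content is the exact criterion for arbitrary $g$, together with the criterion for rates.

**Remark 1.2** For $k_n=\lfloor n^{1/p}\rfloor$, the condition $EX^{p+1}<\infty$ is sufficient for every $X$ *only if* $g$ is polynomially bounded. Indeed, suppose that $b_n/\log n$ is unbounded. By Theorem 1.1 we may assume $\theta_n\to0$. At the points $t_n=(\log n)/\theta_n\to\infty$ we have $M(t_n)\ge n\ge t_n^p(b_n/\log n)^p$. Hence $M(t)/t^p$ is unbounded at infinity, and some discrete $X$ satisfies $EX^{p+1}<\infty=E[XM(X)]$.

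**Remark 1.3** Necessity refers to the class $\mathcal E(g,X)$. A particular member of the class may behave better than the criterion predicts. The implications (i) $\Rightarrow$ (ii) use neither the monotonicity of $k_n$ nor the bound $k_{2n}\le Dk_n$.

**Remark 1.4** Sufficiency rests on truncation and an exponential bound in the tradition of Bennett [1] and Fuk and Nagaev [6]; WOD versions appear in [10] and [18, Lemma 3.2]. For necessity, the one-large-summand argument of Erdős [5] is not enough, because it does not see $g$. We force many rare events to occur together while keeping the marginal laws fixed. Mixtures with a common rare event are familiar extremal examples under unrestricted dependence; see, for instance, Louart and Tan [11]. Here the mixture must also respect the bound $g(n)$ for every $n$ within a single sequence.

## 2 An application to nearest neighbor estimation

The $k_n$ design points nearest to $x$ lie within distance $k_n/n$ of $x$. So the nearest neighbor weights satisfy $(H_1)$–$(H_3)$ and (1.3) whenever $k_n=o(n)$.

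Take $k_n=\lfloor n^{1/2}\rfloor$, the choice in the simulation of [18]. Theorem A requires a fourth moment and polynomial $g$. Corollary 1.1 gives the following exact conditions for complete consistency over $\mathcal E(g,X)$ at a point of $(0,1]$.

| Dominating coefficients | Necessary and sufficient condition |
|---|---|
| $g(n)=O(n^\lambda)$ | $EX^3<\infty$ |
| $\log g(n)\asymp(\log n)^2$ | $E[X^3\log^2(e+X)]<\infty$ |
| $\log g(n)\asymp n^{1/6}\log n$ | $EX^4<\infty$ |
| $\log g(n)\asymp n^{1/2}/\log n$ | $Ee^{K\sqrt X}<\infty$ for all $K>0$ |
| $\log g(n)\asymp n^{1/2}$ | no condition on $X$ suffices |

Under a smoothness assumption the bias can be included in the rate.

**Theorem 2.1** *Let $k_n,g,\kappa,\gamma$ be as in Corollary 1.2, and let $x_0\in(0,1]$ and $0<\alpha\le1$. The nearest neighbor estimator satisfies $n^\gamma(f_n(x_0)-f(x_0))\to0$ completely, for all $\alpha$-Hölder functions $f$ and all $\{\varepsilon_i\}\in\mathcal E(g,X)$, if and only if*

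$$\gamma<\alpha(1-1/p),\qquad2\gamma<\kappa,\qquad EX^{(1+\kappa)/(\kappa-\gamma)}<\infty .$$

**Proof** The bias is $O((k_n/n)^\alpha)$, so sufficiency follows from Corollary 1.2. Conversely, the choice $f\equiv0$ and Corollary 1.2 give the last two conditions.

For the first condition, take zero errors and $f(u)=|u-x_0|^\alpha$. At least $k_n/2-1$ of the selected points are farther than $k_n/(4n)$ from $x_0$. Hence $f_n(x_0)-f(x_0)\ge c(k_n/n)^\alpha$ for some $c>0$ and all large $n$. $\square$

If $X$ has all moments, the exponents attainable by a suitable choice of $p$ are therefore exactly $0\le\gamma<\alpha(1-a)/(2\alpha+1)$. In terms of these exponents, the dependence reduces the sample size from $n$ to $n^{1-a}$.

## 3 Some lemmas

The first lemma is a standard property of WOD variables; see [16, Proposition 1.1].

**Lemma 3.1** *Let $\{\varepsilon_i\}$ satisfy Definition 1.1. If the nonnegative functions $\psi_1,\dots,\psi_n$ are all nondecreasing or all nonincreasing, then*

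$$E\prod_{i=1}^n\psi_i(\varepsilon_i)\le g(n)\prod_{i=1}^nE\psi_i(\varepsilon_i).$$

The next lemma is the upper bound. Put $\varphi(y)=e^y-1-y$.

**Lemma 3.2** *Let $\{\varepsilon_i\}\in\mathcal E(g,X)$, with domination constant $C_0$. Suppose $0\le w_i\le1/k$ and $\sum_{i=1}^nw_i\le1$. Then for all $z,\lambda,u>0$,*

$$P\Big(\Big|\sum_{i=1}^nw_i\varepsilon_i\Big|>2z\Big)\le\frac{2C_0}{z}E(X-u)^++2g(n)\exp\big\{-k\lambda z+C_0kE\varphi(\lambda\min\{X,u\})\big\}.$$

**Proof** Let $U_i=\max\{-u,\min\{\varepsilon_i,u\}\}$ and $V_i=\varepsilon_i-U_i$. Since $E\varepsilon_i=0$,

$$\sum_iw_i\varepsilon_i=\sum_iw_i(U_i-EU_i)+\sum_iw_i(V_i-EV_i).$$

We have $E|V_i|=E(|\varepsilon_i|-u)^+\le C_0E(X-u)^+$. By Markov's inequality, the last sum exceeds $z$ in absolute value with probability at most $2C_0E(X-u)^+/z$.

For a bounded random variable $Z$,

$$Ee^{Z-EZ}=e^{-EZ}(1+EZ+E\varphi(Z))\le e^{E\varphi(Z)}\le e^{E\varphi(|Z|)}.$$

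Apply this to $Z=\pm k\lambda w_iU_i$. Since $kw_i\le1$ and $\varphi$ is convex with $\varphi(0)=0$,

$$E\varphi(|Z|)\le kw_iE\varphi(\lambda|U_i|)\le C_0kw_iE\varphi(\lambda\min\{X,u\}).$$

Each $U_i$ is a nondecreasing function of $\varepsilon_i$, so Lemma 3.1 gives

$$E\exp\Big\{\pm k\lambda\sum_iw_i(U_i-EU_i)\Big\}\le g(n)\exp\{C_0kE\varphi(\lambda\min\{X,u\})\}.$$

Markov's inequality, applied for each sign, completes the proof. $\square$

The remaining lemmas concern lower bounds. Let $\mu$ be the symmetric law whose absolute value is distributed as $X$. Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, and put $S_h=\xi_1+\dots+\xi_h$.

**Lemma 3.3** (i) *For all $h\ge1$ and $\tau>0$, $P(S_h>\tau)\ge\frac18\min\{1,hP(X>\tau)\}$.*

(ii) *There is $c_0\in(0,1/2)$ such that $P(S_h>c_0\sqrt h)\ge c_0$ for all $h\ge1$.*

**Proof** (i) By Lévy's inequality for symmetric summands,

$$4P(S_h>\tau)=2P(|S_h|>\tau)\ge P\Big(\max_{i\le h}|\xi_i|>\tau\Big)\ge1-e^{-hP(X>\tau)}.$$

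The right side is at least $\frac12\min\{1,hP(X>\tau)\}$.

(ii) Choose $T$ with $\sigma^2=EX^2I(X\le T)>0$, and let $S_h'=\sum_{i\le h}\xi_iI(|\xi_i|\le T)$. Given the truncated summands, $S_h-S_h'$ is symmetric. Hence $P(S_h>t)\ge\frac12P(S_h'>t)$ for all $t$. Moreover,

$$E(S_h')^2=h\sigma^2,\qquad E(S_h')^4\le(3+T^2/\sigma^2)h^2\sigma^4.$$

The Paley–Zygmund inequality and symmetry bound $P(S_h'>\sigma\sqrt{h/2})$ below by a positive constant independent of $h$. $\square$

We now construct the dependent errors. Let $\Gamma_j=\{2^j+1,\dots,2^{j+1}\}$. Given an integer $1\le\ell_j\le2^j$, cut $\Gamma_j$, starting from its left end, into $\lfloor2^j/\ell_j\rfloor$ intervals of length $\ell_j$ and a shorter remainder. The intervals of length $\ell_j$ are called *$j$-blocks*.

**Lemma 3.4** *Let $J$ be a set of positive integers. For $j\in J$, let $h_j,L_j,\ell_j$ be positive integers with $h_jL_j\le\ell_j\le2^j$. Let $\tau_j>0$, $q_j=P(S_{h_j}>\tau_j)$ and $0\le\pi_j\le q_j$. Assume that*

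$$q_j^{L_j}\ge g(2^j)^{-1/2}\quad(j\in J),\qquad\sum_{j\in J}\frac{2^j\pi_j}{\ell_j}\le\frac18. \tag{3.1}$$

*Then there is a sequence $\{\varepsilon_i\}$ with the following properties.*

(a) *Every $\varepsilon_i$ has law $\mu$.*

(b) *For every $n$, the law of $(\varepsilon_1,\dots,\varepsilon_n)$ is at most $g(n)\mu^{\otimes n}$. In particular, $\{\varepsilon_i\}\in\mathcal E(g,X)$.*

(c) *If $j\in J$ and a finite set $I$ contains a $j$-block, then $P(|\sum_{i\in I}\varepsilon_i|>L_j\tau_j)\ge\pi_j$.*

**Proof** In each $j$-block, $j\in J$, choose $L_j$ disjoint sets of $h_j$ indices, and call them *cells*. Let $\nu_j^+$ and $\nu_j^-$ be the conditional laws of $(\xi_1,\dots,\xi_{h_j})$ given $S_{h_j}>\tau_j$ and given $S_{h_j}<-\tau_j$, respectively. Define

$$\nu_j=\frac{\mu^{\otimes h_j}-\pi_j\nu_j^+-\pi_j\nu_j^-}{1-2\pi_j}.$$

We have $\pi_j\le q_j$, and $\pi_j\le1/8$ by (3.1). Hence $\nu_j$ is a probability measure. It is invariant under $y\mapsto-y$, and

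$$\nu_j\le(1-2\pi_j)^{-1}\mu^{\otimes h_j}\le e^{4\pi_j}\mu^{\otimes h_j},\qquad\nu_j^\pm\le q_j^{-1}\mu^{\otimes h_j}. \tag{3.2}$$

Let $\Lambda$ be a random label. For every $j\in J$ and every $j$-block $B$, it takes each of the values $(B,+)$ and $(B,-)$ with probability $\pi_j$. By (3.1) these probabilities sum to at most $1/4$. With the remaining probability, $\Lambda=0$.

Given $\Lambda$, generate the cell vectors and the variables outside the cells independently, as follows.

- A variable outside the cells has law $\mu$.
- A cell in a $j$-block $B$ has law $\nu_j^\pm$ if $\Lambda=(B,\pm)$, and law $\nu_j$ otherwise.

The unconditional law of a cell is $\pi_j\nu_j^++\pi_j\nu_j^-+(1-2\pi_j)\nu_j=\mu^{\otimes h_j}$. This proves (a).

For (b), fix $n$. Only the cells with $2^j<n$ can meet $\{1,\dots,n\}$. Since $q_j\le1/2$, the first part of (3.1) shows that for these $j$

$$q_j^{-L_j}\le g(n)^{1/2},\qquad L_j\le\frac{\log g(n)}{2\log2}\le\log g(n).$$

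There are at most $L_j2^j/\ell_j$ cells in $\Gamma_j$, and $\Lambda$ selects at most one block in all. Consider all variables in these cells, together with the remaining variables of index at most $n$. By (3.2), their conditional law given $\Lambda$ is at most the corresponding product of copies of $\mu$ multiplied by

$$g(n)^{1/2}\exp\Big\{4\sum_{j\in J,\ 2^j<n}\frac{\pi_jL_j2^j}{\ell_j}\Big\}\le g(n)^{1/2}\exp\{\tfrac12\log g(n)\}=g(n).$$

Projecting onto the first $n$ coordinates and averaging over $\Lambda$ proves (b).

For (c), let $B\subset I$ be a $j$-block. Given $\Lambda=(B,+)$, the sum over the cells of $B$ exceeds $L_j\tau_j$. The sum over the rest of $I$ is conditionally symmetric, so it is nonnegative with conditional probability at least $1/2$. The case $\Lambda=(B,-)$ is the mirror image. The two cases contribute at least $\pi_j/2$ each. $\square$

The last lemma turns convergence of the nearest neighbor estimator into a restriction on the independent sums $S_h$.

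**Lemma 3.5** *Assume statement (iii) of Theorem 1.2. Then $k_n\to\infty$, and the following holds. Let $\eta>0$ and $\mathcal N\subset\{3,4,\dots\}$. For $n\in\mathcal N$, let the integer $L_n$ and the number $\tau_n>0$ satisfy*

$$1\le L_n\le k_n/8,\qquad L_n\tau_n\ge\eta r_nk_n. \tag{3.3}$$

*Put $h_n=\lfloor k_n/(8L_n)\rfloor\ge k_n/(16L_n)$ and $q_n=P(S_{h_n}>\tau_n)$. Suppose that for each $n\in\mathcal N$,*

$$L_n=1\quad\text{or}\quad q_n^{L_n}\ge e^{-b_n/4}. \tag{3.4}$$

*Then $\sum_{n\in\mathcal N}q_n<\infty$, and $nq_n\to0$ as $n\to\infty$ in $\mathcal N$.*

**Proof** If $k_n$ were bounded, it would eventually be constant. Lemma 3.3(ii) would then contradict (iii) for the independent errors $\xi_i$. Thus $k_n\to\infty$.

For each $j$ such that $\mathcal N$ meets $(2^{j-1},2^j]$, choose $n_j$ in this intersection with $q_{n_j}$ maximal. Write $\bar q_j,\bar h_j,\bar L_j,\bar\tau_j$ for the values at $n_j$. Sums over $j$ below run over these $j$, all of which are at least $2$. It suffices to prove

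$$\sum_j2^j\bar q_j<\infty. \tag{3.5}$$

Define $j$-blocks using $\ell_j=\lfloor k_{2^j}/8\rfloor$. Then $\bar h_j\bar L_j\le\ell_j\le2^j$ and $\ell_j\to\infty$.

We first locate the windows of the estimator. Let $I_m$ be the set of indices used by $f_m(x_0)$. It consists of $k_m$ consecutive integers and contains an integer nearest to $mx_0$ whenever $mx_0\ge1$. The sets

$$\mathcal M_j=\{m\in\mathbb N:5\cdot2^{j-2}\le mx_0\le7\cdot2^{j-2}\}$$

are disjoint, and $|\mathcal M_j|\ge2^{j-1}$.

Let $m\in\mathcal M_j$, so that $2^j<m\le2^{j+1}/x_0$. Either $I_m\subset\Gamma_j$, or $I_m$ contains all integers from a point of $[5\cdot2^{j-2},7\cdot2^{j-2}]$ to one end of $\Gamma_j$. In both cases

$$|I_m\cap\Gamma_j|\ge\min\{k_m,2^{j-2}\}\ge k_{2^j}/4\ge2\ell_j.$$

Therefore $I_m$ contains a $j$-block.

Next, $r_m\le r_{n_j}$, and (1.2) gives $k_m\le D'k_{n_j}$ with $D'$ depending only on $D$ and $x_0$. Thus $\bar L_j\bar\tau_j\ge(\eta/D')r_mk_m$. By (iii), every error sequence allowed there satisfies

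$$\sum_j\sum_{m\in\mathcal M_j}P\Big(\Big|\sum_{i\in I_m}\varepsilon_i\Big|>\bar L_j\bar\tau_j\Big)<\infty. \tag{3.6}$$

Apply (3.6) first to $\varepsilon_i=\xi_i$. Choose $\bar L_j$ disjoint groups of $\bar h_j$ indices in $I_m$. With probability at least $\bar q_j^{\bar L_j}/2$, every group sum exceeds $\bar\tau_j$ and the remaining sum is nonnegative. Hence

$$\sum_j2^j\bar q_j^{\bar L_j}<\infty. \tag{3.7}$$

This controls the terms of (3.5) with $\bar L_j=1$. If $\bar L_j\ge2$ and $g(2^j)<2^j$, then (3.4) gives $\bar q_j^{\bar L_j}\ge2^{-j/2}$. By (3.7), there are only finitely many such $j$.

Let $J$ be the set of the remaining indices. For $j\in J$ we have $b_{n_j}\le2\log g(2^j)$, so (3.4) gives $\bar q_j^{\bar L_j}\ge g(2^j)^{-1/2}$. Suppose that $\sum_{j\in J}2^j\bar q_j=\infty$. Since $\ell_j\to\infty$, there are disjoint finite sets $J_1,J_2,\dots\subset J$ such that

$$\ell_j\ge2^{s+3}\ \ (j\in J_s),\qquad\sum_{j\in J_s}2^j\bar q_j\ge1.$$

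Choose $0\le\pi_j\le\bar q_j$ with $\sum_{j\in J_s}2^j\pi_j=1$ for every $s$, and $\pi_j=0$ outside these sets. Then

$$\sum_{j\in J}2^j\pi_j/\ell_j\le\frac18,\qquad\sum_{j\in J}2^j\pi_j=\infty.$$

For the sequence provided by Lemma 3.4, the left side of (3.6) is at least $\sum_{j\in J}2^{j-1}\pi_j=\infty$. This contradiction proves (3.5). $\square$

## 4 Proofs of the main results

We shall use two bounds on $v_n=r_nk_n(\log n)/b_n$. Since $b_n\ge\log n$, and by (1.2) and the monotonicity of $r_n$, $k_n$ and $b_n$,

$$v_n\le n\quad(n\ge2),\qquad v_n\le2Dv_N\quad(2\le N\le n\le2N). \tag{4.1}$$

Also, (1.4) implies $v_n\to\infty$.

### Proof of Theorem 1.2

The implication (ii) $\Rightarrow$ (iii) is immediate.

**(i) $\Rightarrow$ (ii).** We have $f_n(x)-Ef_n(x)=\sum_iW_{ni}(x)\varepsilon_{ni}$. After splitting the weights into positive and negative parts and dividing by a constant, we may assume that $0\le W_{ni}(x)\le1/k_n$ and $\sum_iW_{ni}(x)\le1$. By (1.5) and (4.1), $\sum_nE(X-n)^+<\infty$, and hence $EX^2<\infty$.

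Fix $\delta>0$ and put $K=4/\delta$. We apply Lemma 3.2 with

$$k=k_n,\qquad z=\delta r_n,\qquad\lambda_n=\frac{K\theta_n}{r_n},\qquad u_n=\frac{\log n}{2\lambda_n}=\frac{v_n}{2K}.$$

The first term of the bound is summable by (1.5). For the second term, write

$$E\varphi(\lambda_n\min\{X,u_n\})=\int_0^{(\log n)/2}(e^y-1)P(\lambda_nX>y)\,dy.$$

Fix $T\ge1$. The integral over $[0,T]$ is at most $\frac12e^T\lambda_n^2EX^2$, which is $o(\theta_n)$ by (1.4). For $T\le y\le(\log n)/2$, use (1.6) with $2y$ in place of $y$ and $1/(2K)$ in place of $\delta$. It gives $P(\lambda_nX>y)\le C\theta_ne^{-2y}$, with $C$ independent of $n$, $y$ and $T$. So the rest of the integral is at most $C\theta_ne^{-T}$. Since $T$ is arbitrary,

$$k_nE\varphi(\lambda_n\min\{X,u_n\})=o(k_n\theta_n)=o(b_n).$$

As $k_n\lambda_nz=4b_n$, the second term is at most $2g(n)e^{-3b_n}\le2n^{-3}$ for large $n$. This proves (ii).

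**(iii) $\Rightarrow$ (i).** We apply Lemma 3.5 three times, each time discarding finitely many $n$.

*Step 1: proof of (1.4).* Suppose that $\theta_n\ge\rho r_n^2$ for some $\rho>0$ and all $n$ in an infinite set $\mathcal N$. Take $c_0$ from Lemma 3.3(ii), and put

$$c_1=\frac1{4\log(1/c_0)},\qquad L_n=\lfloor\min\{k_n/8,\ c_1b_n\}\rfloor,\qquad\tau_n=c_0\sqrt{h_n}.$$

For large $n\in\mathcal N$ we have $L_n\ge1$ and

$$L_n\ge\tfrac12k_nr_n^2\min\{1/8,c_1\rho\},\qquad L_n\tau_n\ge\tfrac{c_0}4\sqrt{L_nk_n}.$$

Thus (3.3) holds for some $\eta>0$. Moreover $q_n\ge c_0$, so $q_n^{L_n}\ge c_0^{c_1b_n}=e^{-b_n/4}$. Lemma 3.5 gives $q_n\to0$ along $\mathcal N$, a contradiction. Hence (1.4) holds. In particular, $b_n\le k_n/8$ for large $n$.

*Step 2: proof of (1.5).* Fix $\delta>0$ and put

$$z_n=\frac{b_n}{\log n}\ge1,\qquad L_n=\max\{1,\lfloor z_n/8\rfloor\},\qquad\tau_n=\delta v_n=\frac{\delta r_nk_n}{z_n}.$$

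Then $z_n/16\le L_n\le z_n$. So, for large $n$, (3.3) holds with $\eta=\delta/16$, and $h_n\ge v_n/(16r_n)$.

Let $\mathcal N$ consist of the large $n$ with $q_n\ge n^{-2}$. If $n\in\mathcal N$ and $L_n\ge2$, then $q_n^{L_n}\ge n^{-z_n/4}=e^{-b_n/4}$. By Lemma 3.5, $q_n$ is summable over $\mathcal N$, and it is clearly summable over the other large $n$. Lemma 3.3(i) now yields

$$\sum_{n=2}^\infty\frac{v_n}{r_n}P(X>\delta v_n)<\infty\qquad\text{for every }\delta>0. \tag{4.2}$$

Let $t>0$ be such that $\delta v_n<t$ for some $n\ge2$, and let $N$ be the largest such $n$. For $N<n\le2N$, (4.1) gives $t\le\delta v_n<2Dt$, and also $r_n\le r_N$. Consequently

$$\sum_{n\ge2}\frac{(t-\delta v_n)^+}{r_n}\le\frac{Nt}{r_N}\le\delta\sum_{n\ge2}\frac{v_n}{r_n}I\Big(t>\frac{\delta v_n}{2D}\Big).$$

For all other $t\ge0$ the left side vanishes. Put $t=X$ and take expectations. Then (4.2) gives (1.5).

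*Step 3: proof of (1.6).* Suppose that (1.6) fails for some $\delta>0$. Then, for $n$ in an infinite set $\mathcal N$, there is $y_n\in[1,\log n]$ such that

$$P(X>\tau_n)>\frac{\theta_ne^{-y_n}}{y_n},\qquad\text{where }\tau_n=\frac{\delta y_nr_n}{\theta_n}.$$

Put $z_n=b_n/y_n\ge1$ and $L_n=\max\{1,\lfloor z_n/24\rfloor\}$. Then $z_n/48\le L_n\le z_n$ and $z_n\tau_n=\delta r_nk_n$. So, for large $n$, (3.3) holds with $\eta=\delta/48$, and $h_n\ge y_n/(16\theta_n)$. By Lemma 3.3(i),

$$q_n\ge\frac{e^{-y_n}}{128}\ge e^{-6y_n}.$$

If $L_n\ge2$, it follows that $q_n^{L_n}\ge e^{-y_nz_n/4}=e^{-b_n/4}$. Lemma 3.5 therefore gives $nq_n\to0$ along $\mathcal N$. But $y_n\le\log n$ implies $nq_n\ge1/128$. This contradiction completes the proof. $\square$

### Proof of Theorem 1.1

Let $x\in c(f)$ and assume $(H_1)$–$(H_3)$. For every $\eta>0$,

$$\limsup_{n\to\infty}|Ef_n(x)-f(x)|\le\Big(\sup_n\sum_i|W_{ni}(x)|\Big)\sup_{u\in A,\ \|u-x\|\le\eta}|f(u)-f(x)|.$$

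Letting $\eta\to0$ shows that $Ef_n(x)\to f(x)$.

Take $r_n\equiv1$. Then Theorem 1.2(ii) implies Theorem 1.1(ii). The latter implies Theorem 1.1(iii), because $(H_3)$ is trivial for $f\equiv0$. Finally, Theorem 1.1(iii) is the same statement as Theorem 1.2(iii). It remains to show that, when $\theta_n\to0$,

$$E[XM(KX)]<\infty\ \text{ for all }K>0 \tag{4.3}$$

is equivalent to (1.5) and (1.6) holding for all $\delta>0$. Here $v_n=(\log n)/\theta_n$, and $M$ is finite and nondecreasing.

Assume (4.3). If $v_n\le t$, then $n\le M(t)$. Hence

$$\sum_{n\ge2}E(X-\delta v_n)^+\le E[XM(X/\delta)]<\infty .$$

If $1\le y\le\log n$, then $M(y/\theta_n)\ge e^y$. Markov's inequality gives

$$\frac{\delta y}{\theta_n}e^yP(X>\delta y/\theta_n)\le E[XM(X/\delta)],$$

which proves (1.6).

Conversely, assume (1.5) and (1.6). Let $N(t)$ be the largest $n\ge2$ with $v_n\le t$, and put $N(t)=1$ if there is none. Fix $K>0$ and let $\delta=1/(4DK)$. If $N=N(Kt)\ge2$, then (4.1) gives $\delta v_n\le t/2$ for $N<n\le2N$, so that $\sum_n(t-\delta v_n)^+\ge Nt/2$. By (1.5) and $EX<\infty$,

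$$E[XN(KX)]<\infty\qquad\text{for all }K>0. \tag{4.4}$$

We claim that for every $K>0$ there is $C_K<\infty$ such that

$$tM(Kt)P(X>t)\le C_K\qquad(t>0). \tag{4.5}$$

It suffices to bound $t\min\{n,e^y\}P(X>t)$ uniformly in $n$ and $t$, where $y=Kt\theta_n$. There are three cases.

- If $n\le N(Kt)$, this quantity is at most $E[XN(KX)]$.
- If $y\le1$, it is at most $eEX$.
- Otherwise $1<y<\log n$. The quantity then equals $(K\theta_n)^{-1}ye^yP(X>y/(K\theta_n))$, which is bounded by (1.6).

This proves (4.5).

If $n>N(2t)$, then $e^{2t\theta_n}<n$, and so $e^{2t\theta_n}\le M(2t)$. Therefore

$$M(t)\le N(2t)+M(2t)^{1/2}. \tag{4.6}$$

Also $M(t)\ge\max\{1,\lfloor t\rfloor\}\ge t/2$, because $v_n\le n$. By (4.5),

$$E[XM(2KX)^{1/2}I(X>1)]\le\sum_{l\ge0}2^{l+1}M(4K2^l)^{1/2}P(X>2^l)\le2C_{4K}\sum_{l\ge0}M(4K2^l)^{-1/2}<\infty .$$

Together with (4.4) and (4.6), this proves (4.3). $\square$

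### Proof of Corollary 1.1

The sequence $k_n=\lfloor n^{1/p}\rfloor$ satisfies (1.2) with $D=4$. Part (c) holds because in that case $\theta_n\not\to0$.

In (a) and (b) we have $\theta_n\to0$. Since $K$ is arbitrary, (4.3) is unchanged if $\theta_n$ is replaced by a positive nonincreasing sequence $\theta_n'\asymp\theta_n$. For large $n$, take $\theta_n'=n^{-\kappa}(\log n)^\beta$ in (a) and $\theta_n'=(\log n)^{-\beta}$ in (b). Let $M'$ be the corresponding function, and put $N'(t)=\max\{n:\log n\le t\theta_n'\}$. Monotonicity of $\theta_n'$ gives $N'\le M'\le N'+1$. As $t\to\infty$,

$$N'(t)\asymp t^{1/\kappa}(\log t)^{(\beta-1)/\kappa}\ \text{ in (a)},\qquad\log N'(t)\sim t^{1/(1+\beta)}\ \text{ in (b)}.$$

Substitution into (4.3) gives the stated conditions. $\square$

### Proof of Corollary 1.2

Here $\theta_n\asymp n^{-\kappa}\log n$, so (1.4) is equivalent to $2\gamma<\kappa$. Assume this inequality, and put $s=(1+\kappa)/(\kappa-\gamma)>1$. Since $v_n\asymp n^{\kappa-\gamma}$,

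$$\sum_{n\ge2}n^\gamma(t-\delta v_n)^+\asymp t^{1+(1+\gamma)/(\kappa-\gamma)}=t^s\qquad(t\to\infty).$$

Thus (1.5) is equivalent to $EX^s<\infty$.

This moment condition also implies (1.6). Indeed, by Markov's inequality,

$$\theta_n^{-1}ye^yP(X>\delta yr_n/\theta_n)\le Cy^{1-s}e^y\theta_n^{s-1}n^{\gamma s}\le C'y^{1-s}e^y\,\frac{(\log n)^{s-1}}n .$$

The function $y^{1-s}e^y$ is log-convex, so its maximum on $[1,\log n]$ is attained at an endpoint. At both endpoints the last expression is bounded in $n$. $\square$
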